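# The Price of Fairness in Responsive Consensus Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Responsive consensus protocols can deter timing games by paying less for slow blocks. Alpturer, Babel and Saraf designed such a reward and found that it widens the difference in pay between well and poorly connected validators. We determine when this loss of fairness can be avoided, and at what cost.

Our setting has uniformly random leaders, MEV that is linear in time, no timeouts or censorship, and latencies that the protocol can learn only from the validators. Suppose latencies are deterministic and symmetric and obey the triangle inequality. We find the exact least reward budget with which any mechanism can keep co-located coalitions of a given size honest while holding differences in pay below a given level. Equal pay is always attainable. Against co-located coalitions of all sizes, it costs the length of a minimum spanning tree of the network, up to factors that depend only on the MEV slope and the range of round times.

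We also give a closed-form rule that is within logarithmic factors of this trade-off for a fixed range of round times. Under it, early proposing is optimal for any coalition short of the whole validator set, wherever its members are, even with random latencies. Finally, if one-way latencies may be asymmetric, no budget makes equal pay compatible with honest behavior.

## 1 Introduction

An optimistically responsive protocol starts a new round as soon as the messages of the previous one arrive. On a blockchain, leaders have a reason to give up this speed. A block built later contains more maximal extractable value (MEV), so leaders play *timing games* [SS+23].

Alpturer, Babel and Saraf [ABS25] counter this incentive by having validators report the length of each round and lowering the leader's reward for long rounds. This also lowers the reward of an honest leader who is far from the others. They measure the resulting unfairness on a line, in two clusters and on worldwide latency data, and find it somewhat worse than under static rewards. Their analysis concerns one reward rule, and leaves the general question open:

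**Must a protocol that deters timing games pay distant validators less?**

There is a simple reason to expect that it must. A nearby validator can hold its messages and look exactly like a distant one, while building its blocks later than the distant one would. To deter this, a validator's pay must fall when it appears to move away.

This argument compares two networks, however, while fairness compares two validators in the same network. The protocol can satisfy both requirements by cutting *everyone's* pay whenever anyone appears to move away. The cuts accumulate as more groups of validators spread out, so the protocol must start from a higher reward. We compute exactly how much higher.

### 1.1 Overview of results

We keep the random leaders of [ABS25], its exclusion of timeouts and censorship, and the linear MEV of its fairness analysis. A mechanism may use any extra messages and any payments, but it is not told the latencies. Deviators may delay any message and falsify any report. Except in the last result, latencies (or their means) are symmetric and obey the triangle inequality.

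A validator's *yield* is its reward per unit of time, divided by its share of the stake. The *gap* is the largest difference between two yields in one network. The *budget* is the peak total reward rate minus the lowest yield. These are taken over a set of supported networks that is closed under relabeling validators and lowering latencies. A *whale* is a co-located coalition. Asymptotic statements treat the MEV slope, the minimum round time and the timeout as constants.

**The optimal budget.** For deterministic latencies, every gap and every bound on whale size, we determine the least budget exactly (Theorem 4.1). At gap zero, one mechanism is simultaneously optimal on every network whose validators have distinct locations (Theorem 4.2).

**Spanning trees.** Against whales of all sizes, equal pay costs $\Theta(\mathrm{MST})$, where $\mathrm{MST}$ is the length of a minimum spanning tree of the network. For a positive gap, the answer is the longest minimum spanning tree of a subset of validators, roughly speaking, with a charge proportional to the gap for each validator used (Theorem 4.3). This has three consequences (Corollary 6.1).

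- On the line and cluster networks of [ABS25], unfairness can be removed entirely. The budget is of the order of the diameter, plus the short links inside clusters.
- On a large grid in the unit square, with whales of linear size, a small gap $\gamma$ costs $\Theta(\min\{\sqrt n,1/\gamma\})$.
- If all networks of diameter at most one must be supported, a budget of $o(n)$ forces a constant gap.

**Coalition resistance.** We give a closed-form rule that is within a factor $O(\log n)$, in both gap and budget, of the optimum against whales of all sizes. Under it, early proposing is optimal for any one coalition other than the whole validator set, even when members are dispersed and latencies are random (Theorem 5.1). The corresponding guarantee in [ABS25] covers a third of the stake under its standard parameters.

**Asymmetric latencies.** If one-way latencies may differ from their symmetric values by a small amount $h$, the gap is $\Omega(h)$ at every budget (Theorem 6.2).

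### 1.2 Related work

**Timing incentives.** Timing games were modeled in [SS+23], and [ABS25] is the closest work to ours. Kelkar, Tas, Bahrani and Roughgarden [KTBR26] characterize conditions on the latency distribution under which rewards can make a single-leader protocol responsive. Competition between proposers is studied in [RDG26]. We ask how equally any mechanism can pay validators whose latencies differ. Taking MEV from the leader and sharing it, as our rules do, is the idea of MEV smoothing [D21].

**Geographic incentives.** Recent work studies where proposers choose to locate when the protocol does not reward location [BMX26, MPRS26]. Roeschlin et al. [RMBK26] design rewards for geographic diversity based on location verification. Our rules use the principle of distance bounding [BC93]: a party can lengthen a round trip but cannot shorten it.

**Techniques.** Collective penalties go back to Holmström [H82]. Constructing payments from longest paths of deviations is standard in mechanism design [R87]. Our paths turn out to be weighted moat packings, which we estimate by ball growing as in [GW95]. The clock shifts in our lower bounds follow Lundelius and Lynch [LL84]. The collective term in Section 5 resembles Willerton's spread of a metric space [W15].

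### 1.3 Roadmap

Sections 2 and 3 set up the model. Section 4 determines the optimal budget, and Section 5 treats general coalitions. Section 6 evaluates specific latency models, Section 7 discusses practice, and Section 8 concludes. Proofs are in Appendices A–C.

## 2 Preliminaries

**Networks.** A *network* on $[n]$, $n\ge2$, is a symmetric nonnegative matrix $d$ with zero diagonal that obeys the triangle inequality. We compare networks entrywise. A set is *co-located* if all latencies within it are zero.

For $S\subseteq[n]$, let $\delta_S(i,j)$ be $1$ if exactly one of $i,j$ lies in $S$, and $0$ otherwise. Thus $d+y\delta_S$ moves $S$ a distance $y$ away from everyone else. We write
$$w(S)=1-|S|/n,\qquad x_+=\max\{x,0\}.$$

**Trees.** For nonempty $P\subseteq[n]$, let $\mathrm{MST}_d(P)$ be the length of a minimum spanning tree on $P$, and let $\mathrm{MST}(d)=\mathrm{MST}_d([n])$. For $\lambda\ge0$, define
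$$T_\lambda(d)=\max_{\emptyset\ne P\subseteq[n]}\Big\{\mathrm{MST}_d(P)+\frac1n\sum_j d(j,P)-\lambda(|P|-1)\Big\},$$
where $d(j,P)=\min_{p\in P}d(j,p)$. This quantity is nonincreasing in $\lambda$, and $T_0(d)\ge\mathrm{MST}(d)$.

## 3 Model

**Setup.** There are $n$ validators, each with one unit of stake. The leaders $\ell_1,\ell_2,\dots$ are independent, uniform and public. Validators vote for a block when they receive it. Once a leader holds the previous block and $c$ votes for it, it needs a further processing time $s_0>0$ before it can build its own block.

Let $S^{j,i}(d)$ be the $c$th smallest value of $d(j,k)+d(k,i)$ over $k\in[n]$. If nobody delays, the long-run block rate is
$$\rho(d)=\Big(s_0+\frac1{n^2}\sum_{j,i}S^{j,i}(d)\Big)^{-1}.$$
This rate is nonincreasing in $d$.

**Supported networks.** A *domain* $\mathcal D$ is a nonempty set of networks that is closed under relabeling and contains every network smaller than one of its members. We assume that the timeout $\tau$ is at least $s_0+3\operatorname{diam}(d)$ for every $d\in\mathcal D$. In particular, $1/\tau\le\rho(d)\le1/s_0$. The smallest domain containing $d$ is denoted $\langle d\rangle$.

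**Mechanisms.** A mechanism consists of an honest program for each validator and a payment rule. The programs perform the consensus steps without delay. They may also exchange arbitrary messages and file reports. Payments may be negative.

### 3.1 Formal game

> **Timing game on a network $d$**
>
> 1. In round $r$, the leader chooses a build time $t_r$ no earlier than consensus allows. It collects MEV $M(t_r-t_{r-1})$, where $M(x)=\mu x+\mu_0$, $\mu>0$, $\mu_0\ge0$ and $t_0=0$.
> 2. A message from $i$ to $j$ takes time $d(i,j)$. A deviator may hold any incoming or outgoing message, separately for each peer, and may file arbitrary reports. Its choices may depend on $d$ and on the history.
> 3. The payment rule sets each validator's total payment through round $R$ as a function of the leader sequence and the reports.

**Assumptions.**

(a) *Clocks and reports.* Honest clocks are synchronized, and reports are aggregated correctly, as in [ABS25].

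(b) *Hidden latencies and build times.* Neither the programs nor the payment rule is told $d$. Neither can infer a block's build time or MEV from its transactions. If $d$ were given to the mechanism, fixed transfers would make fairness trivial.

(c) *No timeouts.* Every round lasts at most $\tau$, every block reaches everyone within $\tau$ of being built, and no honest validator rejects a block. As in [ABS25], timeouts and censorship are outside the game. This is a real restriction on coalitions large enough to break consensus itself.

### 3.2 Utilities and coalitions

**Utilities.** The utility of a set $C$ of validators is
$$U_C=\mathbb E\Big[\limsup_{R\to\infty}\frac{\text{MEV and payments of }C\text{ through round }R}{t_R}\Big].$$
Under honest play, we require each validator's ratio to converge almost surely to an integrable limit. The *yield* of $i$ is $u_i(d)=nU_{\{i\}}$ under honest play on $d$.

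**Whales.** Fix $1\le f\le n-1$. A *whale* is a nonempty co-located set of at most $f$ validators. A mechanism is *whale-proof* on $\mathcal D$ if, on every $d\in\mathcal D$, no whale can raise its utility by deviating while the others are honest.

**Gap and budget.** Define
$$\text{gap}=\sup_{d\in\mathcal D}\max_{i,j}\big(u_i(d)-u_j(d)\big),\qquad
\text{budget}=\sup_{d\in\mathcal D}\frac1n\sum_iu_i(d)-\inf_{d\in\mathcal D}\min_iu_i(d).$$
The average yield equals the total reward rate. So if validators need yield $u_{\min}$ to participate, the peak total reward rate must be at least $u_{\min}$ plus the budget. For positive yields, the gap is zero exactly when the latency advantage of [ABS25] is zero throughout $\mathcal D$.

## 4 Fair early-proposing equilibria

### 4.1 The optimal budget

A whale $S$ in a network $e$ can behave exactly as it would in $e'=e+y\delta_S$, while building its blocks $y$ later. This raises its members' average yield by $\mu\rho(e')w(S)y$ over what they would earn in $e'$. We chain such comparisons together, starting from the network in which everyone is co-located.

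**Definition 4.1 (dispersal).** A *dispersal* is a sequence of networks
$$e_0=0,\qquad e_k=e_{k-1}+y_k\delta_{S_k}\quad(1\le k\le m),$$
where $m\ge0$, $y_k>0$ and $S_k$ is a whale in $e_{k-1}$. It comes with *tracked validators* $p_1,\dots,p_{m+1}$, where $p_k\in S_k$ for $k\le m$. For a given $\gamma\ge0$, its *value* is
$$\sum_{k=1}^m\mu\rho(e_k)w(S_k)y_k-\gamma\cdot\#\{k\le m:p_{k+1}\ne p_k\}.$$
Let $V_i(d)$ be the supremum of the values of dispersals with $e_m\le d$ and $p_{m+1}=i$.

Each step forces down the yield of the tracked validator. Switching to another validator recovers at most $\gamma$. Our main theorem says that these chains are the only obstruction.

**Theorem 4.1.** *For every domain $\mathcal D$, whale size $f$ and $\gamma\ge0$, the least budget of a whale-proof mechanism with gap at most $\gamma$ is*
$$B_\gamma(\mathcal D)=\sup_{d\in\mathcal D}\max_iV_i(d).$$
*For every $W$, it is attained by a mechanism with yields $u_i(d)=W-V_i(d)$.*

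When $\gamma=0$, the number $V_i(d)=V(d)$ does not depend on $i$, and the mechanism is optimal network by network.

**Theorem 4.2.** *Let a whale-proof mechanism on $\mathcal D$ have gap zero and common yield $u(d)$. Then $u(d)\le u(0)-V(d)$ for every $d\in\mathcal D$ in which no two validators are co-located.*

### 4.2 The mechanism

**Measurements.** The leader stamps block $r$ with its claimed build time $\hat t_r$, and $\hat t_0=0$. Validator $k$ reports the block's arrival time $a_{r,k}$, and rejects it if $|a_{r,k}-\hat t_r|>\tau$. By assumption (c), $|t_r-\hat t_r|\le2\tau$.

In each round, $k$ also sends a fresh nonce to every other validator and reports half the round-trip time, capped at $\tau$. Missing reports receive arbitrary default values.

After $R$ rounds, for $i\ne k$, let $x(i,k)$ be the largest of the following numbers, with empty means taken to be zero:

- the mean half round-trip time to $i$ reported by $k$;
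- for each $j$, the mean of $a_{r,k}-\hat t_r$ over rounds $r<R$ with $(\ell_r,\ell_{r+1})=(i,j)$.

Set $\hat d(i,k)=\max\{0,x(i,k),x(k,i)\}$ and $\hat d(i,i)=0$. To enforce the triangle inequality, put
$$\tilde d(i,j)=\max_k|\hat d(i,k)-\hat d(j,k)|.$$
Then $\tilde d$ is a network and $\tilde d\ge\hat d$, with equality if $\hat d$ is a network.

**Payments.** Each leader is charged the MEV implied by the stamps. The total payment to $i$ through round $R$ is
$$\frac{F_i}{n}-\sum_{r\le R:\ \ell_r=i}M(\hat t_r-\hat t_{r-1}).\tag{1}$$
Our rules differ only in $F_i$. The mechanism of Theorem 4.1 uses
$$F_i=\hat t_R\big(W-V_i(\tilde d)\big)-2\mu\tau\big(R-\rho(\tilde d)\hat t_R\big)_+.\tag{2}$$
A leader can keep extra MEV only by backdating its stamp, which makes it look more distant. The last term in (2) penalizes reports that make the network look slower than the rate at which it produces blocks.

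### 4.3 Spanning trees

We now estimate $V_i$ in terms of the geometry of the network.

**Theorem 4.3.** *Let $d$ be a network, $\rho=\rho(d)$ and $\kappa=\frac n{f+1}-1$. Then*
$$\mu\rho\Big(\tfrac12T_{2\gamma/(\mu\rho)}(d)-\kappa\operatorname{diam}(d)\Big)\le\max_iV_i(d)\le\frac\mu{s_0}\min\big\{T_{\gamma s_0/\mu}(d),\mathrm{MST}(d)\big\}.$$
*In particular, for $\gamma=0$ and $f=n-1$,*
$$\frac{\mu\rho(d)}2\,\mathrm{MST}(d)\le V(d)\le\frac\mu{s_0}\mathrm{MST}(d).$$

We do not know how to compute $V_i$ efficiently. For equal pay, the spanning tree itself can be used.

**Proposition 4.4 (tree rule).** *The choice $F_i=\hat t_R\big(W-\frac\mu{s_0}\mathrm{MST}(\tilde d)\big)$ is whale-proof for $f=n-1$. It gives every validator the yield $W-\frac\mu{s_0}\mathrm{MST}(d)$.*

By Theorem 4.3, its budget is within a factor $2\tau/s_0$ of the optimum for $f=n-1$.

## 5 Coalition resistance

This section extends the game in two ways.

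First, a *coalition* is any nonempty proper subset of $[n]$ that maximizes its joint utility. Its members may be anywhere, but each block and vote originates at the validator responsible for it.

Second, latencies are random. Each round has a matrix of latencies in $[0,\tau]$. These matrices are i.i.d. and independent of the leaders, and honest play never times out. Entry $(i,k)$ is the time that an undelayed message of that round takes from $i$ to $k$, and no route is faster. The matrix $d$ of mean latencies is a network.

**The rule.** Fix $\lambda>0$. For a row $x$ of a latency matrix, define
$$Z(x,s)=\sum_{k=1}^n e^{-(x_k-s)_+/\lambda},\qquad
I(x)=\lambda\ln\frac n{Z(x,0)},\qquad
K(x)=\int_0^\infty\Big(\frac1{Z(x,s)}-\frac1n\Big)ds.$$
For $\lambda=0$, set $Z(x,s)=\#\{k:x_k\le s\}$ and $I=0$, and define $K$ by the same integral. Writing $d_i$ for row $i$ of $d$, let
$$A_i(d)=I(d_i)+\sum_jK(d_j),\qquad F_i=\hat t_R\Big(W-\frac\mu{s_0}A_i(\hat d)\Big).\tag{3}$$

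Here $Z$ is a smoothed count of the validators within distance $s$. The term $I$ is charged to one validator, and $K$ is charged to everyone. Suppose a coalition member backdates its stamps. If most of its apparent neighbors are outsiders, it pays mainly through $I$. If most are fellow members, the coalition pays mainly through $K$. The two effects always sum to the same amount.

**Theorem 5.1.** *In the game of this section, payments (1) with rule (3) have the following properties for every $\lambda\ge0$.*

1. *The honest yields are $W-\frac\mu{s_0}A_i(d)$. Any two differ by at most $\frac\mu{s_0}\lambda\ln n$.*
2. *We have $0\le A_i(d)\le(3\ln n+8)\,T_\lambda(d)$.*
3. *If the validators outside a coalition are honest, it is optimal for the coalition to report zero latency between its members and otherwise follow the honest program. In particular, the rule is whale-proof for $f=n-1$.*

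As with small coalitions in [ABS25], members may misreport each other's latencies, but they gain nothing by delaying.

To compare with Theorem 4.1, take deterministic latencies, $f=n-1$ and $\lambda=2\gamma\tau/\mu$. Theorems 4.3 and 5.1 give
$$\text{gap}\le\frac{2\tau}{s_0}(\ln n)\,\gamma,\qquad\text{budget}\le\frac{2\tau}{s_0}(3\ln n+8)\,B_\gamma(\mathcal D).$$

## 6 Fairness in specific latency models

We return to deterministic latencies.

**Corollary 6.1.** *The optimal budget on $\langle d\rangle$ satisfies the following bounds.*

| Network $d$ | Budget |
|---|---|
| Points on a line of length $L$ | $B_0\le\mu L/s_0$ |
| Two clusters, latency $\varepsilon$ within and $l\ge\varepsilon$ between | $B_0\le\mu(l+(n-2)\varepsilon)/s_0$ |
| Regular grid of $n$ points in $[0,1]^D$, $D\ge2$ | $B_\gamma=\Theta(\min\{n^{1-1/D},\gamma^{1-D}\})$ |
| All latencies equal to $l$ | $B_\gamma\ge(n-1)(\mu\rho(d)l/2-\gamma)$ |

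*The third row assumes $f\ge\alpha n$ with $\alpha>0$, fixed $\alpha,D,\mu,s_0,\tau$, sufficiently large $n$ and sufficiently small $\gamma$. The other rows hold for every $f$.*

In the last row, $\langle d\rangle$ consists of all networks of diameter at most $l$. On that domain, a fairness cost is unavoidable unless the budget grows linearly in $n$.

**Asymmetric latencies.** Round trips cannot distinguish a wrong clock from a link that is faster in one direction. If both explanations are allowed, the comparisons of Section 4 form a cycle, and collective penalties no longer help.

**Theorem 6.2.** *Let $d$ be a supported network with $q\ge2$ distinct locations, each holding at most $f$ validators. Let $h>0$ be at most the least latency between locations. Suppose a mechanism is whale-proof on every directed latency matrix*
$$d^A(i,j)=d(i,j)+h\big(\mathbb I[i\in A]-\mathbb I[j\in A]\big),$$
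*where $A$ is a union of locations. Then on one of these matrices two yields differ by at least $\mu\rho(d)h(1-1/q)$, whatever the budget.*

## 7 Guidance for practice

**Size of the budget.** The rule of [ABS25] needs a maximum block reward above $\mu\tau$. With processing time $s_0$, its peak total reward rate therefore exceeds $W=\mu\tau/s_0$. With this $W$, the tree rule gives everyone the yield $W(1-\mathrm{MST}(d)/\tau)$. In the line model of [ABS25], with its timeout of about five times the length, this is at least $4W/5$. For the eleven cities in its latency table, the spanning tree has length about $0.5$ seconds, excluding links within cities. Its suggested timeout is $2.5$ seconds.

**Strict incentives.** Our rules can leave a leader indifferent to a delay that it stamps truthfully. Paying everyone an extra $\eta/n$ per block leaves the gap unchanged and adds at most $\eta/s_0$ to the budget. No deviation can raise the block rate, and every deviation that lowers it in the long run is then strictly worse.

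**Collective penalties.** Under our rules, a malicious validator can lower everyone's pay, and validators can gain jointly by actually moving together. Theorem 4.2 shows that any mechanism with equal pay must lower the common yield on dispersed networks. Equal pay should therefore not be expected to remove all pressure to co-locate.

## 8 Conclusion

With symmetric latencies and linear MEV, a responsive protocol can deter timing games and still pay all validators equally. The cost is governed by the network's spanning tree, so it is small for a few tight clusters and large for many isolated validators.

Our exact trade-off covers deterministic latencies and co-located coalitions. For dispersed coalitions and random latencies we have given a rule, but not the exact optimum. Nonlinear MEV, several simultaneous coalitions, nonuniform leader election and the complexity of computing $V_i$ also remain open.

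## Appendix A: Equilibria results (Section 4)

### A.1 The lower bound

**Lemma A.1.** *Let $e$ and $e'=e+y\delta_S$ belong to $\mathcal D$, where $y>0$ and $S$ is a whale in $e$. Every whale-proof mechanism satisfies*
$$\frac1{|S|}\sum_{i\in S}u_i(e)\ge\frac1{|S|}\sum_{i\in S}u_i(e')+\mu\rho(e')w(S)y.\tag{4}$$

*Proof.* On $e$, let $S$ run the honest programs with its clocks set back by $y$, holding each message from outside for time $2y$. A message sent by $k\notin S$ at time $t$ is processed by $i\in S$ when $i$'s clock reads $t+e(k,i)+y$. A message sent by $i$ when its clock reads $t$ reaches $k$ at time $t+e(i,k)+y$.

Every program therefore has the view it would have under honest play on $e'$, and payments are the same. Rounds last at most $s_0+2\operatorname{diam}(e')+y\le\tau$, so the deviation is allowed.

The only difference is that the blocks of $S$ are built $y$ later. This gives $S$ an extra $\mu y$ in every round that it leads after an outsider. Such rounds occur at rate $\rho(e')w(S)|S|/n$. Whale-proofness, multiplied by $n/|S|$, gives (4). ∎

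*Proof of the lower bound in Theorem 4.1.* Let $u$ be the yields of a whale-proof mechanism with gap at most $\gamma$. Average over relabelings:
$$\bar u_i(d)=\frac1{n!}\sum_\pi u_{\pi(i)}(\pi d).$$
Then $\bar u$ satisfies (4), has gap at most $\gamma$, and is never below the infimum of $u$. Also, $\bar u_i(0)$ is the average yield on the zero network. Co-located validators have equal $\bar u$, since exchanging them leaves the network unchanged.

Take a dispersal with $e_m\le d\in\mathcal D$. All of its networks lie in $\mathcal D$. The set $S_k$ is co-located in both $e_{k-1}$ and $e_k$, so
$$\begin{aligned}\bar u_{p_k}(e_{k-1})&\ge\bar u_{p_k}(e_k)+\mu\rho(e_k)w(S_k)y_k\\&\ge\bar u_{p_{k+1}}(e_k)+\mu\rho(e_k)w(S_k)y_k-\gamma\,\mathbb I[p_{k+1}\ne p_k].\end{aligned}$$
Summing over $k$, the value of the dispersal is at most $\bar u_{p_1}(0)-\bar u_{p_{m+1}}(e_m)$. This is at most the budget. ∎

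### A.2 Measuring backdated stamps

Consider the measurements of Section 4.2, and suppose that everyone outside a set $C\ne[n]$ is honest. Put $b_r=t_r-\hat t_r$.

For $i\in C$ and $j\notin C$, take the mean of $b_r$ over rounds $r<R$ with $(\ell_r,\ell_{r+1})=(i,j)$. Let $g_i$ be the maximum of these means over $j$, or zero if that is larger. Thus $g_i$ depends on $R$ and lies in $[0,2\tau]$.

**Lemma A.2.** *Almost surely, for any strategy of $C$:*

1. *$\hat d(j,k)\ge d(j,k)$ for $j,k\notin C$.*
2. *$\hat d(i,k)\ge d(i,k)+g_i$ for $i\in C$ and $k\notin C$.*
3. *The MEV of $C$ through round $R$ exceeds its charges in (1) by at most*
$$\frac{\mu R}n\,w(C)\sum_{i\in C}g_i+o(R).$$

*With the random latencies of Section 5, the same holds with an $o(1)$ error in parts 1 and 2.*

*Proof.* A nonce from an honest validator cannot return early. This proves part 1, and part 2 when $g_i=0$. In a round led by $i$, an honest $k$ has $a_{r,k}-\hat t_r\ge d(i,k)+b_r$. Averaging over the rounds that attain $g_i$ proves the rest of part 2.

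With random latencies, these inequalities hold with realized latencies in place of $d$. We average over finitely many sets of rounds, determined by the leaders alone, so the strong law of large numbers applies.

For part 3, recall that $b_r=0$ when $\ell_r\notin C$. The excess is
$$\mu\sum_{r\le R:\ \ell_r\in C}(b_r-b_{r-1})=\mu b_R+\mu\sum_{r<R:\ \ell_r\in C,\ \ell_{r+1}\notin C}b_r.$$
Each ordered pair of consecutive leaders occurs $R/n^2+o(R)$ times, and there are $n\,w(C)$ choices of a next leader outside $C$. ∎

### A.3 The upper bound

Definition 4.1 shows directly that $V_i\ge0$, that $V_i(0)=0$, and that $V_i$ is nondecreasing. Changing $p_{m+1}$ shows that $|V_i-V_j|\le\gamma$. Also, $V_i(d)$ is finite, because $\sum_ky_k\le\sum_{j,j'}d(j,j')$.

**Lemma A.3.** *Let $C$ be a whale in $d$, and let $i\in C$ and $g\ge0$. Suppose $d'\ge d$ is a network with $d'(i,k)\ge d(i,k)+g$ for all $k\notin C$. Then*
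$$V_i(d')\ge V_i(d)+\mu\rho(d')w(C)g,\qquad\mathrm{MST}(d')\ge\mathrm{MST}(d)+g.$$

*Proof.* Let $\phi(j)=(g-d'(i,j))_+$. Then $\phi(i)=g$, and $\phi$ vanishes outside $C$. We claim that
$$d(j,k)+|\phi(j)-\phi(k)|\le d'(j,k)\quad\text{for all }j,k.\tag{5}$$
If $j,k\in C$, then $d(j,k)=0$, and (5) follows from the triangle inequality for $d'$. If $\phi(j)=\phi(k)=0$, it follows from $d\le d'$. In the remaining case we may take $j\in C$, $k\notin C$ and $\phi(j)>0$. Then
$$d'(j,k)\ge d'(i,k)-d'(i,j)\ge d(i,k)+g-d'(i,j)=d(j,k)+\phi(j).$$

Take a dispersal with $e_m\le d$ and $p_{m+1}=i$. Let $0=v_0<v_1<\dots<v_z=g$ be the values of $\phi$. For $a=1,\dots,z$, append a step with set $\{j:\phi(j)\ge v_a\}$ and length $v_a-v_{a-1}$, tracking $i$ throughout.

These sets are decreasing subsets of $C$, and $C$ is co-located in $e_m$. Each is therefore a whale when its turn comes. The new steps add $|\phi(j)-\phi(k)|$ to entry $(j,k)$, so by (5) all the new networks are at most $d'$. The steps have total length $g$, and so add at least $\mu\rho(d')w(C)g$ to the value. Taking the supremum proves the first inequality.

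Every spanning tree contains a path from $i$ to a validator outside $C$, and $\phi$ falls by $g$ along this path. Summing (5) over the tree proves the second inequality. ∎

*Proof of the upper bound in Theorem 4.1.* Use (1) and (2). Under honest play, the charges cancel the MEV, $\tilde d=d$, and $R/t_R\to\rho(d)$. The yields are thus $W-V_i(d)$, which gives the stated gap and budget.

Let a whale $C$ deviate. Since $d$ vanishes within $C$, Lemma A.2 gives $\tilde d\ge d$. Lemma A.3 then gives, for each $i\in C$,
$$V_i(\tilde d)\ge V_i(d)+\mu\rho(\tilde d)w(C)g_i.$$
Put $X=R-\rho(\tilde d)\hat t_R$. For large $R$ we have $\hat t_R>0$, and the total reward of $C$ is at most
$$\frac1n\sum_{i\in C}\Big[\hat t_R\big(W-V_i(d)\big)+\mu w(C)g_iX-2\mu\tau X_+\Big]+o(R).$$
The last two terms in the bracket have a nonpositive sum, because $0\le g_i\le2\tau$. Divide by $t_R\ge s_0R$ and use $\hat t_R/t_R\to1$. The utility of $C$ is at most $\frac1n\sum_{i\in C}(W-V_i(d))$, which is its honest utility. ∎

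*Proof of Proposition 4.4.* The honest yields follow as above. If a whale deviates, Lemmas A.2 and A.3 give $\mathrm{MST}(\tilde d)\ge\mathrm{MST}(d)+g_i$ for each member $i$. This lowers $F_i$ by at least $\mu g_i\hat t_R/s_0\ge\mu g_iR-O(1)$, which covers the excess in Lemma A.2(3) up to $o(R)$. ∎

### A.4 Optimality on each network

*Proof of Theorem 4.2.* We first show that $u(e)\ge u(d)$ whenever $e\le d$ and all off-diagonal entries of $e$ are at least some $\eta>0$.

Suppose that two networks in $\mathcal D$ differ only in the latency between $i$ and $j$. On the faster one, $i$ can reproduce honest play on the slower one by holding messages to and from $j$. Hence the common yield is at least as high on the faster network. It suffices to join $e$ to $d$ by a finite increasing sequence of networks, changing one latency at a time.

Divide the segment from $e$ to $d$ into steps $x\le x'$ with $x'-x\le\eta$ entrywise. Within a step, raise the latencies from $x$ to $x'$ one at a time, in nondecreasing order of $x'$.

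Consider the triangle inequality for a side $a$ against the other two sides $a',a''$. If $a$ has not been raised, it follows from the inequality for $x$. If all three sides have been raised, it follows from the inequality for $x'$. Otherwise $a$ has been raised and, say, $a'$ has not. Then
$$x'(a)\le x'(a')\le x(a')+\eta\le x(a')+x(a'').$$
All intermediate matrices are therefore networks, as required.

Now take a dispersal with $e_m\le d$ and value $v$, and fix $\theta\in(0,1)$. Multiply all step lengths by $\theta$. Since $\rho$ is nonincreasing and $\gamma=0$, the new value is at least $\theta v$. Put $\eta=(1-\theta)\min_{i\ne j}d(i,j)$, and append a step of length $\eta/2$ for every singleton.

The final network $e$ is at most $d$, and its off-diagonal entries are at least $\eta$. Summing (4) along the dispersal gives $u(d)\le u(e)\le u(0)-\theta v$. Let $\theta\to1$ and take the supremum over dispersals. ∎

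### A.5 Dispersals and trees

*Proof of Theorem 4.3.* **Upper bound.** Take a dispersal with $m\ge1$ and $e_m\le d$. Every spanning tree of $[n]$ has an edge leaving each $S_k$. Hence $\sum_ky_k\le\mathrm{MST}(d)$, and the value is at most $\mu\,\mathrm{MST}(d)/s_0$.

Next let $P=\{p_1,\dots,p_m\}$. The tracked validator changes at least $|P|-1$ times. Fix $j$, and join it to a minimum spanning tree of $P$ by a shortest edge. Every $S_k$ contains a point of $P$, so if $j\notin S_k$, some edge of this tree leaves $S_k$. Therefore
$$\sum_{k:\ j\notin S_k}y_k\le\mathrm{MST}_d(P)+d(j,P).$$
The average of the left side over $j$ is $\sum_kw(S_k)y_k$. Since $\rho(e_k)\le1/s_0$, the value is at most $\frac\mu{s_0}T_{\gamma s_0/\mu}(d)$.

**Lower bound.** Fix a nonempty $P$. For each radius $s\ge0$, join points of $P$ at distance at most $2s$. To each component $Q$ of this graph associate the *region* $\{j:d(j,Q)\le s\}$. Regions of one radius are disjoint, and each is contained in a region of any larger radius. Thus any two regions are nested or disjoint.

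For $S\ne[n]$, let $y_S$ be the measure of the set of radii at which $S$ is a region. All such radii are below $\operatorname{diam}(d)$. We claim that
$$\sum_Sy_S\delta_S\le d.\tag{6}$$
Take $j,k$ with $a=d(j,P)\le b=d(k,P)$, and let $s^*=(a+b+d(j,k))/2\ge b$. The number of regions of radius $s$ that separate $j$ from $k$ is zero for $s<a$, one for $a\le s<b$, and at most two for $b\le s<s^*$. It is zero for $s\ge s^*$, because their nearest points in $P$ are then in one component. The total is at most $(b-a)+2(s^*-b)=d(j,k)$, proving (6).

At a given radius, the sum of $w(S)$ over the regions equals the number of components minus one, plus the fraction of validators in no region. By Kruskal's algorithm, the first term integrates to $\mathrm{MST}_d(P)/2$. Hence
$$\sum_Sw(S)y_S=\frac12\mathrm{MST}_d(P)+\frac1n\sum_jd(j,P).$$

Discard the regions with more than $f$ members. At each radius there are at most $n/(f+1)$ of them, each with weight at most $1-(f+1)/n$. This lowers the sum by at most $\kappa\operatorname{diam}(d)$.

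List the remaining sets with $y_S>0$ in depth-first preorder of their inclusion forest. Each is co-located when its turn comes, since every earlier set contains it or is disjoint from it. They therefore form a dispersal with lengths $y_S$, and by (6) it ends below $d$.

At each step, track a fixed member of the first minimal set at or after that position, and put $p_{m+1}=p_m$. Minimal sets are disjoint and each meets $P$, so the tracked validator changes at most $|P|-1$ times. Since $\rho(e_k)\ge\rho(d)$, the value is at least
$$\mu\rho(d)\Big(\frac12\mathrm{MST}_d(P)+\frac1n\sum_jd(j,P)-\kappa\operatorname{diam}(d)\Big)-\gamma(|P|-1).\tag{7}$$
Maximizing over $P$ proves the lower bound. ∎

## Appendix B: Coalition resistance results (Section 5)

The functions $I$ and $K$ are nonnegative, nondecreasing and continuous on nonnegative rows with a zero entry. They are chosen to satisfy the following identity for every coalition size at once.

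**Lemma B.1.** *Let $x$ be a nonnegative row that vanishes on a nonempty set $C$. Obtain $x^g$ by adding $g\ge0$ to every entry outside $C$. Then*
$$I(x^g)+|C|K(x^g)=I(x)+|C|K(x)+w(C)g.$$

*Proof.* Suppose $\lambda>0$, and put
$$z(v)=Z(x^v,0)=|C|+e^{-v/\lambda}\sum_{k\notin C}e^{-x_k/\lambda}.$$
Since $-\lambda z'(v)=z(v)-|C|$, we have
$$I(x^g)-I(x)=\int_0^g\Big(1-\frac{|C|}{z(v)}\Big)dv.$$
Also, $Z(x^g,s)=z(g-s)$ for $s\le g$, and $Z(x^g,s)=Z(x,s-g)$ for $s\ge g$. Hence
$$K(x^g)-K(x)=\int_0^g\Big(\frac1{z(v)}-\frac1n\Big)dv.$$
Add $|C|$ times the second identity to the first.

If $\lambda=0$, then $Z(x^g,s)=|C|$ for $s<g$, and the same shift holds for $s\ge g$. So $K$ increases by $g(1/|C|-1/n)$, as required. ∎

*Proof of Theorem 5.1.* **Part 1.** Under honest play, $\hat d\to d$ almost surely and the charges cancel the MEV. This gives the yields. Only the term $I(d_i)$ depends on $i$. It lies in $[0,\lambda\ln n]$, because $1\le Z\le n$.

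**Part 2.** Write $T=T_\lambda(d)$. Taking $P=\{i\}$ shows that $\frac1n\sum_jd(i,j)\le T$ for every $i$. Jensen's inequality then gives $I(d_i)\le T$, and the triangle inequality gives $\operatorname{diam}(d)\le2T$. We may assume $T>0$.

Fix $s>0$, and join validators at distance at most $s+\lambda$. In this graph, $Z(d_j,s)\ge(1+\deg j)/e$. The Caro–Wei bound states that every graph has an independent set $P$ of size at least $\sum_j1/(1+\deg j)$. (Order the vertices at random and keep those that precede all their neighbors.)

For this set, $\mathrm{MST}_d(P)\ge(s+\lambda)(|P|-1)$, so $|P|\le1+T/s$. Therefore
$$\sum_j\Big(\frac1{Z(d_j,s)}-\frac1n\Big)\le\min\Big\{n,\ e-1+\frac{eT}s\Big\}.$$
The left side vanishes for $s\ge2T$. Splitting the integral at $T/n$ gives
$$\sum_jK(d_j)\le T+2(e-1)T+eT\ln(2n)\le(3\ln n+7)T.$$
Adding $I(d_i)\le T$ proves part 2.

**Part 3.** Let $d^C$ be $d$ with all entries inside $C$ set to zero. The stated strategy makes $\hat d\to d^C$, and so earns
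$$U^*=\frac1n\sum_{i\in C}\Big(W-\frac\mu{s_0}A_i(d^C)\Big).$$

Now consider any strategy of $C$. By Lemma A.2, up to $o(1)$, each row $i\in C$ of $\hat d$ is at least $(d^C_i)^{g_i}$, and each row $j\notin C$ is at least $d^C_j$. We have
$$\sum_{i\in C}A_i(\hat d)=\sum_{i\in C}\big(I(\hat d_i)+|C|K(\hat d_i)\big)+|C|\sum_{j\notin C}K(\hat d_j).$$
Apply monotonicity and Lemma B.1. The $g_i$ are bounded, so uniform continuity controls the errors, and
$$\sum_{i\in C}A_i(\hat d)\ge\sum_{i\in C}A_i(d^C)+w(C)\sum_{i\in C}g_i-o(1).$$
By Lemma A.2(3) and $\hat t_R=O(R)$, the total reward of $C$ is at most
$$\hat t_RU^*+\frac\mu n\,w(C)\Big(R-\frac{\hat t_R}{s_0}\Big)\sum_{i\in C}g_i+o(R).$$
Since $\hat t_R\ge s_0R-2\tau$, the middle term is bounded above by a constant. Dividing by $t_R$ gives $U_C\le U^*$. For a whale, $d^C=d$, so $U^*$ is its honest utility. ∎

## Appendix C: Latency model results (Section 6)

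*Proof of Corollary 6.1.* By monotonicity and invariance under relabeling, $B_\gamma(\langle d\rangle)=\max_iV_i(d)$. The first two rows follow from the spanning tree bound in Theorem 4.3. For the last row, take one step of length $l/2$ for each singleton. This dispersal ends at $d$ and changes its tracked validator $n-1$ times.

For the grid, among any $k\ge2$ points in the unit cube, some two are at distance $O(k^{-1/D})$. Joining them, deleting one and repeating gives a spanning tree of length $O(k^{1-1/D})$. Thus
$$T_\lambda(d)\le\max_{1\le k\le n}\big\{O(k^{1-1/D})-\lambda(k-1)\big\}=O\big(\min\{n^{1-1/D},\lambda^{1-D}\}\big)$$
for $\lambda\le1$. Theorem 4.3 gives the upper bound.

For the lower bound, take a subgrid $P$ with $a^D$ points at mutual distances $\Omega(1/a)$, where $2\le a\le n^{1/D}$. Since $\kappa\le1/\alpha$, expression (7) is at least $\beta a^{D-1}-\gamma a^D-O(1)$ for a constant $\beta>0$. Choose $a=\min\{n^{1/D},\lfloor\beta/(2\gamma)\rfloor\}$, with $a=n^{1/D}$ if $\gamma=0$. For large $n$ and small $\gamma$, the result is $\Omega(a^{D-1})$. ∎

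*Proof of Theorem 6.2.* Each $d^A$ is nonnegative and obeys the directed triangle inequality. Under honest play, the length of a round led by $i$ after $j$ changes by $h(\mathbb I[j\in A]-\mathbb I[i\in A])$. This change has mean zero, so the block rate remains $\rho(d)$.

Let $S_1,\dots,S_q$ be the sets of validators at the $q$ locations, and put $d^{(k)}=d^{S_1\cup\dots\cup S_k}$. Then $d^{(0)}=d^{(q)}=d$. Let $v_k$ denote the average yield of $S_k$, with $v_{q+1}=v_1$.

On $d^{(k-1)}$, let $S_k$ run the honest programs with its clocks set back by $h$. Its incoming latencies appear shorter by $h$, and its outgoing latencies appear longer by $h$. All views are those of honest play on $d^{(k)}$, but the blocks of $S_k$ are built $h$ later than in that execution. As in Lemma A.1,
$$v_k(d^{(k-1)})\ge v_k(d^{(k)})+\mu\rho(d)w(S_k)h.$$
Summing over $k$, and using $\sum_kw(S_k)=q-1$, gives
$$\sum_{k=1}^q\big(v_{k+1}(d^{(k)})-v_k(d^{(k)})\big)\ge\mu\rho(d)h(q-1).$$
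One of these $q$ differences is at least $\mu\rho(d)h(1-1/q)$. It compares two average yields on the same latency matrix, so two individual yields differ by at least as much. ∎
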